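# Exact Criteria for Ignorable Information in Quantal Response Equilibria under Sufficient Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting information edges from a multi-agent influence diagram can create equilibria, and it can destroy them. Milch and Koller (2008) showed that, under sufficient recall, an *edge addition fixpoint* creates no Nash equilibrium. They also observed that their reductions can destroy the equilibrium that all agents prefer. We give exact criteria for both failures for quantal response equilibria, in which agents respond noisily to expected payoffs. Let $\max(\mathcal G)$ be the result of stepwise edge removal on a graph $\mathcal G$. For all parameters and domain sizes, a reduction $\mathcal G'$ creates no such equilibrium if $\max(\mathcal G')$ is an edge addition fixpoint of $\mathcal G$, and destroys none if it contains $\max(\mathcal G)$. Both conditions can be checked in polynomial time, and their sufficiency needs no recall assumption. The first is necessary when $\mathcal G'$ has sufficient recall, and the second when $\mathcal G$ does, already for logit equilibria. For Nash equilibria, we recover the Milch–Koller theorem with a strictly weaker condition on the reduction. When each agent has one decision and a private type, we show that containing $\max(\mathcal G)$ is necessary and sufficient for keeping every strict equilibrium.

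## 1 Introduction

Suppose we want to solve a game in which the agents observe many variables. Each observation multiplies the size of a decision table, so we would like to delete as many as we can. The smaller game may then mislead us in two ways. It may have equilibria that the original lacks, and it may lack equilibria that the original has.

Milch and Koller (2008) studied the first problem for multi-agent influence diagrams (MAIDs). They call a reduction *safe* if all its Nash equilibria are equilibria of the original. Their main theorem (Theorem 5.3) says that, under sufficient recall, a reduction is safe if a d-separation test finds no deleted edge worth restoring. They give no converse, and they leave a criterion for the second problem to future work. Two kinds of loss need to be distinguished.

**Example 1.1** (The Traffic Light). *Two drivers reach a crossing, and each wants to go exactly when the other waits. Both see a random light that enters neither utility function. Deleting both observations is safe, but it destroys the equilibrium in which the drivers obey the light. Such an equilibrium persists when their choices are slightly noisy.*

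In Milch and Koller's Food-Loving Movie Star example, by contrast, the lost equilibrium requires a robot to act on a variable that has no effect on its own incentives. It disappears once behavior is a noisy function of those incentives.

In this paper, we locate the boundary between these cases. We use quantal response equilibria (McKelvey and Palfrey, 1998), which Bertschinger *et al.* (2014) have applied to MAIDs. Some such choice is needed: with constant utilities every profile is a Nash equilibrium, so every deletion loses one. Our main result, Theorem 3.3, gives graphical conditions under which a reduction creates no quantal response equilibrium and loses none. Each condition is sufficient in every MAID, and necessary under sufficient recall when domain sizes are unrestricted. Section 5 derives consequences for Nash equilibria, including the original safety theorem.

The closest completeness result is that of van Merwijk *et al.* (2022). For a single agent with sufficient recall, they show that a chance observation can have positive value exactly when it survives the reduction of Lauritzen and Nilsson (2001). Carey *et al.* (2024) give partial results without sufficient recall. For dynamic games, Tang *et al.* (2024) give sufficient conditions under which compressed information supports some equilibrium, or all equilibrium payoffs. The idea that payoff noise eliminates dependence on irrelevant information is due to earlier work on purification (Bhaskar *et al.*, 2013; Diehl and Kuzmics, 2014), and our short sufficiency proof is a graphical version of it.

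The main work lies in necessity. The construction of van Merwijk *et al.* justifies each edge by a finite tree of other edges. With several agents, edges may justify only one another, as in Example 1.1, so no such tree exists. We show that, under sufficient recall, every graph from which no edge can be removed is the exact dependence graph of some logit equilibrium.

## 2 Multi-Agent Influence Diagrams

A *skeleton* $\mathcal G$ is a directed acyclic graph of chance, decision and utility nodes (Koller and Milch, 2003). Utility nodes are leaves. Each decision and utility node belongs to an agent, whose payoff is the sum of its utility nodes. A *parameterization* $\Pr$ gives a finite domain to each chance and decision node, a conditional probability distribution (CPD) to each chance node, and a real function of its parents to each utility node. As in van Merwijk *et al.* (2022), domains are part of the parameterization. A *profile* $\sigma$ gives each decision $D$ a CPD $\sigma_D$, called its *rule*.

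We write $\mathcal H\sqsubseteq\mathcal G$, and call $\mathcal H$ a *reduction*, if it is obtained by deleting edges into decisions, called *information edges*. A profile is *available* in $\mathcal H$ if each $\sigma_D$ depends only on $Pa_{\mathcal H}(D)$. We fix a topological order of $\mathcal G$ with the utility nodes last. The words "before", "after" and "predecessor" refer to this order.

Let $R_{\mathcal H}(D)$ be the set of utility nodes of $D$'s owner that descend from $D$ in $\mathcal H$. A decision $D'$ *relies on* another decision $D$ if a new parent $\widehat D$ of $D$ is d-connected to $R_{\mathcal H}(D')$ given $Pa_{\mathcal H}(D')\cup\{D'\}$. The skeleton has *sufficient recall* if this relation is acyclic on each agent's decisions. Perfect recall is a special case.

For a set $Z$ of predecessors of $D$, reset the parents of $D$ in $\mathcal H$ to $Z$ and define the *requisite* set
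$$Req_{\mathcal H}(D;Z)=\{X\in Z:\ X\not\perp R_{\mathcal H}(D)\mid (Z\setminus\{X\})\cup\{D\}\},$$
where $\perp$ denotes d-separation. The edges into $D$ can be deleted without affecting this test. Indeed, in the moralization criterion (Lauritzen, 1996) they change neither the ancestral set nor any edge with an endpoint outside $Z\cup\{D\}$. We use the graphoid properties of d-separation freely (Pearl, 1988).

**Lemma 2.1.** *The set $S=Req_{\mathcal H}(D;Z)$ is the least subset of $Z$ with $Z\setminus S\perp R_{\mathcal H}(D)\mid S\cup\{D\}$. If $S\subseteq Z'\subseteq Z$, then $Req_{\mathcal H}(D;Z')=S$.*

*Proof.* Work in $\mathcal H$ without the edges into $D$, and write $R=R_{\mathcal H}(D)$. Intersection gives the separation, and weak union gives minimality. Let $S'=Req_{\mathcal H}(D;Z')$. Decomposition gives $S'\subseteq S$. Weak union gives $Z\setminus Z'\perp R\mid Z'\cup\{D\}$. Contraction with $Z'\setminus S'\perp R\mid S'\cup\{D\}$ then gives $Z\setminus S'\perp R\mid S'\cup\{D\}$, so $S\subseteq S'$. ∎

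Let $F_{\mathcal G}(\mathcal H)$ be the reduction in which each $D$ has parents $Req_{\mathcal H}(D;Pa_{\mathcal G}(D))$. In Milch and Koller's terminology, $\mathcal H$ is a *$\mathcal G$-edge addition fixpoint* if $F_{\mathcal G}(\mathcal H)\sqsubseteq\mathcal H$, and an *edge removal fixpoint* if $F_{\mathcal H}(\mathcal H)=\mathcal H$. By Lemma 2.1, it is both exactly when $F_{\mathcal G}(\mathcal H)=\mathcal H$.

Adding edges preserves descendants and active paths, so $F_{\mathcal G}$ is monotone. Iterating it from $\mathcal G$ reaches its greatest fixed point $\max(\mathcal G)$. Iterating it from the reduction with no information edges reaches its least fixed point $\min(\mathcal G)$, which lies in every $\mathcal G$-edge addition fixpoint. Both iterations take polynomial time. Their results are the outputs of Milch and Koller's edge removal and edge addition algorithms.

The next lemma corresponds to their Lemma 5.4 and Theorem 5.5.

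**Lemma 2.2.** *Let $\mathcal H$ be a $\mathcal G$-edge addition fixpoint. Then so is $\max(\mathcal H)$. If $\mathcal G$ has sufficient recall, so does $\mathcal H$.*

*Proof.* Put $\mathcal K=\max(\mathcal H)$. By monotonicity $F_{\mathcal G}(\mathcal K)\sqsubseteq\mathcal H$, so Lemma 2.1 gives $F_{\mathcal G}(\mathcal K)=F_{\mathcal H}(\mathcal K)=\mathcal K$.

Suppose $D'$ does not rely on $D$ in $\mathcal G$. Put $Z=Pa_{\mathcal G}(D')$, $S=Pa_{\mathcal H}(D')$ and $R=R_{\mathcal H}(D')$. In $\mathcal H$ with the parents $Z$ restored, we have $\widehat D\perp R\mid Z\cup\{D'\}$ and $Z\setminus S\perp R\mid S\cup\{D'\}$. Contraction gives $\widehat D\perp R\mid S\cup\{D'\}$, which persists in $\mathcal H$. ∎

## 3 Reductions, Safety and Losslessness

Let $Z$ be a set of predecessors of $D$, and let $z$ be an instantiation with positive probability under $\sigma$. Write $Q^\sigma_D(z,d)$ for the expected payoff of $D$'s owner given $z$, when $D$ is forced to $d$ and all other nodes follow $\Pr$ and $\sigma$. An instantiation is *possible* if it has positive probability under fully mixed profiles. We identify rules that differ only at impossible instantiations.

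**Definition 3.1.** *A response model $\rho$ gives each decision $D$ a map $\rho_D$ from payoff vectors to fully mixed distributions on $dom(D)$, unchanged when a constant is added to all payoffs. A $\rho$-equilibrium of $(\mathcal H,\Pr)$ is a fully mixed profile, available in $\mathcal H$, with*
$$\sigma_D(\cdot\mid z)=\rho_D\big(Q^\sigma_D(z,\cdot)\big)$$
*for every $D$ and every possible instantiation $z$ of $Pa_{\mathcal H}(D)$. It is a logit equilibrium with precision $\lambda>0$ if $\rho_D(q)(d)\propto e^{\lambda q_d}$ for all $D$.*

We denote the set of $\rho$-equilibria by $\mathcal E_\rho(\mathcal H,\Pr)$.

**Definition 3.2.** *A reduction $\mathcal G'$ of $\mathcal G$ is quantally safe if $\mathcal E_\rho(\mathcal G',\Pr)\subseteq\mathcal E_\rho(\mathcal G,\Pr)$ for all $\Pr$ and $\rho$. It is quantally lossless if the reverse inclusion holds for all $\Pr$ and $\rho$.*

**Theorem 3.3.** *Let $\mathcal G'\sqsubseteq\mathcal G$, and fix any logit precision $\lambda>0$.*

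**(A)** *If $\max(\mathcal G')$ is a $\mathcal G$-edge addition fixpoint, then $\mathcal G'$ is quantally safe. If it is not, and $\mathcal G'$ has sufficient recall, then for some parameterization $\mathcal G'$ has a logit equilibrium that is not one of $\mathcal G$.*

**(B)** *If $\max(\mathcal G)\sqsubseteq\mathcal G'$, then $\mathcal G'$ is quantally lossless. If not, and $\mathcal G$ has sufficient recall, then for some parameterization $\mathcal G$ has a logit equilibrium whose joint distribution is generated by no profile available in $\mathcal G'$.*

**(C)** *If both skeletons have sufficient recall, they have the same logit equilibria for every parameterization if and only if $\max(\mathcal G')=\max(\mathcal G)$.*

The positive statements follow from two short lemmas.

**Lemma 3.4.** *If $\sigma$ is available in $\mathcal H$ and $S=Req_{\mathcal H}(D;Z)$, then $Q^\sigma_D(z,d)=f(z_S,d)+g(z)$ for some functions $f$ and $g$.*

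*Proof.* Replace $\sigma_D$ by the uniform rule. The resulting distribution factorizes over $\mathcal H$ without the edges into $D$, and $Q^\sigma_D(z,d)$ is a conditional expectation under it. By Lemma 2.1, the nodes in $R_{\mathcal H}(D)$ contribute a function of $(z_S,d)$. The owner's other utility nodes do not descend from $D$, so they contribute a function of $z$. ∎

**Lemma 3.5.** *If $\mathcal H$ is a $\mathcal G$-edge addition fixpoint, a profile available in $\mathcal H$ is a $\rho$-equilibrium of $\mathcal H$ if and only if it is one of $\mathcal G$. Moreover, $\mathcal E_\rho(\mathcal G,\Pr)=\mathcal E_\rho(\max(\mathcal G),\Pr)$.*

*Proof.* Apply Lemma 3.4 with $Z=Pa_{\mathcal G}(D)$. Since $S\subseteq Pa_{\mathcal H}(D)$, averaging out the deleted parents changes only $g$. In both skeletons, the equilibrium condition therefore reads $\sigma_D(\cdot\mid z)=\rho_D(f(z_S,\cdot))$.

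Lemma 3.4 also shows that a $\rho$-equilibrium of $\mathcal G$ available in any reduction $\mathcal H$ is available in $F_{\mathcal G}(\mathcal H)$. Iterating from $\mathcal G$, it is available in $\max(\mathcal G)$. The first statement, with $\mathcal H=\max(\mathcal G)$, completes the proof. ∎

The negative statements follow from a realization theorem, which we prove in Section 4.

**Theorem 3.6.** *Let $\mathcal K\sqsubseteq\mathcal G$ be an edge removal fixpoint with sufficient recall, and let $\lambda>0$. There is a parameterization with positive CPDs, and a logit equilibrium $\sigma$ of $\mathcal K$ with precision $\lambda$, such that:*

1. *every rule $\sigma_D$ depends on every node of $Pa_{\mathcal K}(D)$;*
2. *if $\mathcal K$ is not a $\mathcal G$-edge addition fixpoint, then $\sigma$ is not a logit equilibrium of $\mathcal G$.*

*Proof of Theorem 3.3.* (A) By Lemma 3.5, $\mathcal G'$ and $\max(\mathcal G')$ have the same $\rho$-equilibria. If the condition holds, the same lemma makes them $\rho$-equilibria of $\mathcal G$. If it fails, apply part 2 of Theorem 3.6 to $\max(\mathcal G')$, which has sufficient recall by Lemma 2.2.

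(B) Put $\mathcal K=\max(\mathcal G)$. If $\mathcal K\sqsubseteq\mathcal G'$, then $F_{\mathcal G'}(\mathcal K)=\mathcal K$ by Lemma 2.1. Lemma 3.5 then gives
$$\mathcal E_\rho(\mathcal G,\Pr)=\mathcal E_\rho(\mathcal K,\Pr)\subseteq\mathcal E_\rho(\mathcal G',\Pr).$$
Otherwise, $\mathcal K$ has sufficient recall by Lemma 2.2, and Theorem 3.6 gives a logit equilibrium of $\mathcal K$, hence of $\mathcal G$, that uses an edge missing from $\mathcal G'$. Its joint distribution is positive, and so determines all its rules.

(C) Sufficiency follows from Lemma 3.5. Conversely, if the equilibria always agree, the conditions of (A) and (B) both hold. Then $\max(\mathcal G')$ is fixed by $F_{\mathcal G}$ and $\max(\mathcal G)$ is fixed by $F_{\mathcal G'}$. Each therefore contains the other. ∎

The two algorithms of Milch and Koller are thus optimal for two different purposes.

**Corollary 3.7.** *Suppose $\mathcal G$ has sufficient recall. Then $\max(\mathcal G)$ is its least quantally lossless reduction, and $\min(\mathcal G)$ is its least quantally safe reduction with sufficient recall.*

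*Proof.* The first claim is (B). The second follows from (A) and Lemma 2.2, since $\max(\min(\mathcal G))=\min(\mathcal G)$ and every $\mathcal G$-edge addition fixpoint contains $\min(\mathcal G)$. ∎

A lossless reduction need not be safe.

**Example 3.8** (The Four Forecasters). *Independent chance nodes $X,Y$ have a common chance child $W$. Four agents make decisions $D_1,E_1,D_2,E_2$. Each has one utility node, depending on its own decision and the next one in this cyclic order. Both $D_i$ observe $X,Y,W$, while $E_1$ observes $Y$ and $E_2$ observes $X$.*

Stepwise removal first leaves $D_1$ with only $Y$ and $D_2$ with only $X$, and then deletes every information edge. So every reduction is quantally lossless. However, deleting just $Y\to D_1$ and $X\to D_2$ yields an edge removal fixpoint in which both deleted edges are requisite. By (A), this reduction creates new logit equilibria for some parameterization.

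## 4 Constructing Equilibria

We now prove Theorem 3.6. Rescaling the utilities lets us take $\lambda=1$. In this section, parents, ancestors and $R(D)$ refer to $\mathcal K$.

We choose the behavior and the utilities one node at a time, in topological order. Each node will be statistically invertible, so that a payoff on its parents can be implemented as a payoff on the node itself. Using full rank and distinct beliefs to design payoffs is an idea from mechanism design (Crémer and McLean, 1988).

### 4.1 Rules That Respond to Beliefs

List the non-utility nodes in order as $V_1,\dots,V_n$. Write $S_V$ for the parents of $V$, and $N_V$ for the number of their instantiations. Give $V$ a domain of size $2N_V+2$. Label $N_V$ of its values by the instantiations of $S_V$, and call these the *main* values.

For a utility node $U$, let $A_j(U)$ consist of the nodes among $V_1,\dots,V_j$ that have a child after $V_j$ which is $U$ or an ancestor of $U$. Given $V_1,\dots,V_j$, the law of $U$ depends only on $A_j(U)$. Also $A_0(U)=\varnothing$ and $A_n(U)=Pa(U)$. If $V=V_j$ is not an ancestor of $U$, then $A_j(U)=A_{j-1}(U)$. If it is, then with $B(V,U)=A_j(U)\setminus\{V\}$ we have
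$$A_{j-1}(U)=B(V,U)\cup S_V,\qquad A_j(U)=B(V,U)\cup\{V\}.$$

For a decision $D$ and an instantiation $z$ of some of its predecessors, define the *belief*
$$b_D(z)=\big(P(B(D,U)=\cdot\mid z)\big)_{U\in R(D)}\ \in\ E_D=\bigoplus_{U\in R(D)}\mathbb R^{dom(B(D,U))}.$$
A vector $\alpha\in E_D$ is a family of functions $\alpha_U$ of $B(D,U)$. For an instantiation $\omega$ of all predecessors of $D$, put $\alpha(\omega)=\sum_U\alpha_U(\omega_{B(D,U)})$. Then $\langle\alpha,b_D(z)\rangle=\mathbb E[\alpha(\omega)\mid z]$.

For a chance node $V$, put $E_V=\mathbb R^{N_V}$ and $R(V)=\varnothing$, and let $b_V(s)$ be the unit vector indexed by $s$.

Give every node parameters $\theta_V=(\alpha_v,\beta_v)_{v\in dom(V)}$, with $\alpha_v\in E_V$ and $\beta_v\in\mathbb R$, and the CPD
$$k_V(v\mid s)\ \propto\ \exp\big(\langle\alpha_v,b_V(s)\rangle+\beta_v\big).\tag{1}$$
Since $b_V$ depends only on earlier CPDs, this is a recursive definition. All CPDs are positive, and all beliefs are real analytic in $\theta$. Recall that a nonzero real analytic function on a Euclidean space is nonzero on a dense open set.

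We need this family to transmit information along active paths. We use the theorem of Meek (1995) that every DAG has a positive distribution on binary variables whose conditional independences are exactly its d-separations. Analytic arguments for faithfulness go back to that paper; see also Boeken *et al.* (2024). The extra difficulty here is that a decision can respond to its parents only through its beliefs.

**Lemma 4.1.** *Let $Z$ be a set of predecessors of a decision $D$. If instantiations $z,z'$ differ at some $X\in Req_{\mathcal K}(D;Z)$, then $b_D(z)-b_D(z')$ is not identically zero in $\theta$.*

*Proof.* We use induction on the position of $D$. As $\mathcal K$ is an edge removal fixpoint, every parent of every decision is requisite. The induction hypothesis thus implies that, for each $V$ before $D$, the map $s\mapsto b_V(s)$ is injective for a dense set of parameters.

*A binary model.* Apply Meek's theorem to $\mathcal K$ without the edges into $D$, treating all nodes as binary chance nodes. Call the distribution $P^*$. Some $U\in R(D)$ is dependent on $X$ given $(Z\setminus\{X\})\cup\{D\}$. Put $B=B(D,U)$. The predecessors of $D$ affect $U$ only through $B$, and are independent of $D$. Hence there are binary instantiations $z^0,z^1$ of $Z$, differing only at $X$, and $y$ of $B$, with
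$$P^*(y\mid z^0)\ne P^*(y\mid z^1).$$

For each $V$ before $D$, choose a map $\pi:dom(V)\to\{0,1\}$. If $V\notin Z$, give it two fibers of equal size. If $V\in Z$, require $\pi(z_V)=z^0_V$ and $\pi(z'_V)=z^1_V$. This is consistent because $z_X\ne z'_X$.

For arbitrary real arrays $k_V$, define
$$W(z,y)=\sum_{\omega:\ \omega_Z=z,\ \pi(\omega_B)=y}\ \prod_{V\text{ before }D}k_V(\omega_V\mid\omega_{S_V}).$$
Define $W(z)$ in the same way, without the constraint on $B$, and put
$$\Phi=W(z,y)W(z')-W(z',y)W(z).$$
Suppose the lemma fails. Then $\Phi=0$ whenever all arrays come from (1).

Say that $k_V$ *imitates* $P^*$ if, for all $s$:

- when $V\notin Z$, we have $\sum_{v:\pi(v)=i}k_V(v\mid s)=P^*(V=i\mid\pi(s))$ for $i=0,1$;
- when $V\in Z$, we have $k_V(v\mid s)=P^*(V=\pi(v)\mid\pi(s))$ for $v\in\{z_V,z'_V\}$.

If all arrays imitate $P^*$, summing out the nodes in reverse order gives $W(z,y)=P^*(z^0,y)$ and $W(z',y)=P^*(z^1,y)$. Thus $\Phi\ne0$. We obtain a contradiction by replacing the arrays with imitating ones, from last to first, while keeping $\Phi$ identically zero in the remaining parameters.

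*One replacement.* Suppose the arrays after $V$ have been replaced by fixed imitating arrays. By continuity, it suffices to consider earlier parameters for which $b_V$ is injective. Choose $\xi$ so that $t(s)=\langle\xi,b_V(s)\rangle$ is injective. Taking $\alpha_v=\ell_v\xi$ and $\beta_v=\log w_v$, we see that $\Phi$ vanishes at
$$k_V(v\mid s)=\frac{w_ve^{\ell_vt(s)}}{\sum_uw_ue^{\ell_ut(s)}}$$
for all real $\ell$ and positive $w$. This identity is rational in $w$, so it holds for all real $w$ that make the denominators nonzero. By the Vandermonde determinant, the functions $e^{\ell t(s)}$ with $\ell=1,\dots,N_V$ span all functions of $s$. So the numerators of any $N_V$ values can be made to sum to any prescribed function.

If $V\notin Z$, then $\Phi$ depends on $k_V$ only through its sums over the two fibers, because the later arrays imitate $P^*$. Make the numerators in fiber $i$ sum to $P^*(V=i\mid\pi(s))$. The denominator is then 1, and $k_V$ imitates $P^*$.

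If $V\in Z$, then $\Phi$ depends only on $k_V(z_V\mid\cdot)$ and $k_V(z'_V\mid\cdot)$. Put $L(s)=P^*(V=z^0_V\mid\pi(s))>0$. Give $z_V$ the numerator 1. If $z'_V\ne z_V$, give $z'_V$ the numerator $e^{\ell t(s)}$. Use the other values to make the denominator $1/L(s)$. Then $k_V(z_V\mid\cdot)=L$, which suffices if $z'_V=z_V$. Otherwise $k_V(z'_V\mid\cdot)=Le^{\ell t}$, with $\ell$ arbitrary. These functions span all functions of $s$, and $\Phi$ is linear in $k_V(z'_V\mid\cdot)$. So $\Phi$ also vanishes at the imitating choice. ∎

### 4.2 Protecting Earlier Decisions

Incentives added for one decision could disturb an earlier decision of the same agent. The following lemma prevents this. It is the only place where the construction uses sufficient recall.

**Lemma 4.2.** *Let $D$ be before $D'$, with the same owner, and fix positive CPDs on $\mathcal K$. Let $\chi$ be a function of $S_{D'}$ and the sets $B(D',U)$, $U\in R(D')$, with $\mathbb E[\chi\mid S_{D'}]=0$. Then $h(s,d)=\mathbb E[\chi\mid S_D=s,\ do(D=d)]$ does not depend on $d$.*

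*Proof.* Every argument of $\chi$ is an ancestor of a node in $R(D')$. (If $R(D')$ is empty, so is $S_{D'}$.) If $R(D)$ and $R(D')$ are disjoint, no argument equals or descends from $D$, and the claim follows.

Otherwise, the directed path from $\widehat{D'}$ to a common utility node shows that $D$ relies on $D'$. By sufficient recall, $D'$ does not rely on $D$.

Suppose there were an active path, given $S_{D'}$, from $\widehat D$ to some $Y\in B(D',U)\setminus S_{D'}$ with $U\in R(D')$. All its nodes would be before $D'$, since each is an endpoint, a conditioning node, or an ancestor of one. Extend it by a directed path from $Y$ to $U$ through nodes after $D'$. The result is active given $S_{D'}\cup\{D'\}$, a contradiction.

Hence the law of the arguments of $\chi$, given $S_{D'}$, is the same for every positive rule $\delta$ at $D$. It follows that $\sum_{s,d}P(s)\delta(d\mid s)h(s,d)=0$ for every such $\delta$. This forces each $h(s,\cdot)$ to be constant. ∎

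### 4.3 Choosing the Utilities

*Proof of Theorem 3.6.* If $\mathcal K$ is not a $\mathcal G$-edge addition fixpoint, fix a decision $D_0$ and a node $X\in Req_{\mathcal K}(D_0;Pa_{\mathcal G}(D_0))\setminus S_{D_0}$. Fix instantiations $z_1,z_2$ of $Pa_{\mathcal G}(D_0)$ that differ only at $X$, and two actions $d_1\ne d_2$. If $\mathcal K$ is such a fixpoint, omit everything below that concerns $D_0$.

Let $\Delta(\theta)$ be the product of $\|b_D(s)-b_D(s')\|^2$, over all decisions $D$ and distinct instantiations $s,s'$ of $S_D$, multiplied by
$$\langle\alpha_{d_1}-\alpha_{d_2},\ b_{D_0}(z_1)-b_{D_0}(z_2)\rangle.\tag{2}$$
By Lemma 4.1, $\Delta$ is a nonzero analytic function.

At stage $j$ we choose $\theta_{V_j}$, and for each utility node $U$ a provisional utility $\varphi^j_U$ that is a function of $A_j(U)$. We start from $\varphi^0_U=0$. Let $Q^j$ denote the action values in the game on $V_1,\dots,V_j$ with these utilities and CPDs. Once $D_0$ has been processed, put
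$$\Lambda_j=Q^j_{D_0}(z_1,d_1)-Q^j_{D_0}(z_1,d_2)-Q^j_{D_0}(z_2,d_1)+Q^j_{D_0}(z_2,d_2).$$
We maintain four invariants.

- **(I1)** $\Delta$ is not identically zero in the remaining parameters.
- **(I2)** For each processed node $V$, the square matrix $\bar k_V$, obtained by restricting $k_V$ to main values, is invertible.
- **(I3)** For each processed decision $D$, there are numbers $c_d$ with every $e^{\beta_d-c_d}$ rational, and a function $g$, such that $Q^j_D(s,d)=\langle\alpha_d,b_D(s)\rangle+c_d+g(s)$.
- **(I4)** Once $D_0$ has been processed, $\Lambda_j\ne0$.

*Updating the utilities.* Let $V=V_j$, and consider any $\theta_V$ for which $\bar k_V$ is invertible. There are three cases.

First, if $U$ does not descend from $V$, put $\varphi^j_U=\varphi^{j-1}_U$.

Second, suppose $U$ descends from $V$ but $U\notin R(V)$. For each instantiation $y$ of $B(V,U)\setminus S_V$, solve
$$\sum_vk_V(v\mid s)\,\varphi^j_U(y,v)=\varphi^{j-1}_U(y,s)\quad\text{for all }s,$$
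with $\varphi^j_U=0$ on non-main values. In these two cases, the expected utility given the predecessors of $V$ is unchanged.

Third, for $U\in R(V)$, put $\varphi^j_U(\cdot,d)=\alpha_{d,U}+c_d/|R(V)|$. To define $c$, let $\psi=\sum_{U\in R(V)}\varphi^{j-1}_U$. Fixing $S_V=s$ in each summand gives a vector $\psi_s\in E_V$. Let $c$ vanish on non-main values and solve
$$\sum_dk_V(d\mid s)\big(\langle\alpha_d,b_V(s)\rangle+c_d\big)=\langle\psi_s,b_V(s)\rangle\quad\text{for all }s.\tag{3}$$
For a decision with $R(V)=\varnothing$, this gives $c=0$.

If $V$ is a decision, these definitions give
$$Q^j_V(z,d)=\langle\alpha_d,b_V(z)\rangle+c_d+g(z)\tag{4}$$
for instantiations $z$ of any set of predecessors. By (3), the owner's expected payoff given all predecessors $\omega$ changes by
$$\chi(\omega)=\gamma_s(\omega)-\langle\gamma_s,b_V(s)\rangle,\qquad\text{where } s=\omega_{S_V},\quad\gamma_s=\sum_dk_V(d\mid s)\alpha_d-\psi_s.$$
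Thus $\mathbb E[\chi\mid S_V]=0$. By Lemma 4.2, the owner's earlier action values change only in their terms $g$. Other agents' action values do not change. So (I3) is preserved for all earlier decisions.

If $V=D_0$, then (4) shows that $\Lambda_j$ equals (2), which will be nonzero by (I1). If $V$ is a later decision of the same agent, then $\Lambda_j-\Lambda_{j-1}$ is a linear functional of $\chi$, and this functional does not depend on $\theta_V$. Hence
$$\Lambda_j=\Lambda_{j-1}+\sum_s\langle\gamma_s,\eta_s\rangle\tag{5}$$
for vectors $\eta_s\in E_V$ independent of $\theta_V$. At all other later nodes, $\Lambda_j=\Lambda_{j-1}$.

*Choosing $\theta_V$.* By (I1), the vectors $b_V(s)$ are distinct. Choose $x_s\in E_V$ within distance less than 1 of $b_V(s)$, and so close that $x_s$ is the unique nearest of these points to $b_V(s)$. If (5) applies and some $\eta_s\ne0$, also arrange that $\sum_s\langle x_s,\eta_s\rangle\ne0$. For large $M$, use the quadratic scoring rule (Brier, 1950):
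$$(\alpha_s,\beta_s)=\big(Mx_s,\ -\tfrac M2\|x_s\|^2\big)\ \text{ for main values},\qquad(\alpha_v,\beta_v)=(0,-M)\ \text{ otherwise}.$$
At $s$, the exponent in (1) of a main value $s'$ is $\frac M2(\|b_V(s)\|^2-\|x_{s'}-b_V(s)\|^2)$. It is uniquely largest at $s'=s$, where it exceeds $-M/2$. Therefore $k_V(s\mid s)=1-O(e^{-\kappa M})$ for some $\kappa>0$. For large $M$, this has three consequences.

1. The matrix $\bar k_V$ is close to the identity, and so is invertible.
2. If (5) applies, then $\Lambda_j\ne0$. Indeed, either all $\eta_s$ vanish and $\Lambda_j=\Lambda_{j-1}$, or $\Lambda_j=M\sum_s\langle x_s,\eta_s\rangle+O(1)$.
3. If $V$ is a decision, the map $(\alpha,\beta)\mapsto(\alpha,\beta-c)$ is a local diffeomorphism. Indeed,
$$\frac{\partial k_V(d\mid s)}{\partial\beta_{d'}}=k_V(d\mid s)\big(\mathbf 1_{d=d'}-k_V(d'\mid s)\big)=O(e^{-\kappa M}),$$
so (3) gives $\partial c/\partial\beta=O(Me^{-\kappa M})$.

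These properties hold on an open set of values of $\theta_V$. The values that preserve (I1) form a dense open set. For a decision, property 3 lets us choose a point in the intersection at which every $e^{\beta_d-c_d}$ is rational. For a chance node, any point in the intersection will do. All four invariants now hold.

*Removing the weights.* After stage $n$, each $\varphi^n_U$ is a function of $Pa(U)$, and we take it as the utility function of $U$. By (1) and (I3),
$$k_D(d\mid s)\propto m_d\exp Q^n_D(s,d),$$
where we may scale the rational numbers $m_d=e^{\beta_d-c_d}$ to be positive integers.

Replace each action $d$ by $m_d$ copies, treated alike by all CPDs, rules and utilities. Let $\sigma_D$ give each copy probability $k_D(d\mid s)/m_d$. Given the actions, the copy labels are independent of everything else, so observing them changes no action value. Thus $\sigma$ is a logit equilibrium of $\mathcal K$.

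By (I2), the distributions $k_D(\cdot\mid s)$ are pairwise distinct, which proves part 1. For part 2, $\sigma_{D_0}$ is the same at $z_1$ and $z_2$, because $X\notin S_{D_0}$. A logit equilibrium of $\mathcal G$ would give $d_1$ and $d_2$ different odds there, because $\Lambda_n\ne0$. ∎

## 5 Consequences for Nash Equilibria

### 5.1 Safety

Logit equilibria exist in every MAID. Action values are bounded, so the logit response maps a compact convex set of fully mixed profiles continuously into itself, and Brouwer's theorem applies. Under sufficient recall, they approach Nash equilibria, as McKelvey and Palfrey (1998) showed for perfect recall.

**Lemma 5.1.** *Suppose $\mathcal G$ has sufficient recall. In a logit equilibrium with precision $\lambda$, no agent can gain more than $\lambda^{-1}\sum_D\log|dom(D)|$ by deviating, where the sum is over its decisions.*

*Proof.* Order the agent's decisions $D_1,\dots,D_r$ so that none relies on a later one in the list. By continuity, it suffices to consider a fully mixed deviation. Switch its rules back to the equilibrium rules in this order.

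When $D_i$ is switched, the profile differs from the equilibrium only at $D_i$ and at decisions on which $D_i$ does not rely. The law of $R_{\mathcal G}(D_i)$ given $D_i$ and its parents is therefore as in equilibrium, and so are the differences between action values. A logit response maximizes expected payoff plus $\lambda^{-1}$ times entropy. Hence this switch costs at most $\lambda^{-1}\log|dom(D_i)|$. ∎

For an agent $a$, let $\mathcal G'_a$ be $\mathcal G'$ with all other agents' decisions turned into chance nodes. Let $\mathcal G_a$ be $\mathcal G'_a$ with $a$'s information edges from $\mathcal G$ restored.

**Corollary 5.2.** *Suppose $\mathcal G$ has sufficient recall and $\mathcal G'\sqsubseteq\mathcal G$.*

1. *If $\max(\mathcal G')$ is a $\mathcal G$-edge addition fixpoint, every limit of logit equilibria of $\mathcal G'$, as $\lambda\to\infty$, is a Nash equilibrium of $\mathcal G$. Such a limit always exists.*
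2. *If $\max(\mathcal G'_a)$ is a $\mathcal G_a$-edge addition fixpoint for every $a$, then every Nash equilibrium of $\mathcal G'$ is one of $\mathcal G$.*

*Proof.* Part 1 follows from Theorem 3.3(A), Lemma 5.1 and compactness.

For part 2, let $\sigma$ be a Nash equilibrium of $\mathcal G'$, and use the rules of the agents other than $a$ as CPDs. The skeleton $\mathcal G_a$ has sufficient recall, since it is a subgraph of $\mathcal G$ with the same parents at $a$'s decisions. By part 1, some strategy available in $\mathcal G'_a$ is optimal in $\mathcal G_a$. Agent $a$'s strategy in $\sigma$ is at least as good. ∎

If $\mathcal G'$ is a $\mathcal G$-edge addition fixpoint, then each $\mathcal G'_a$ is a $\mathcal G_a$-edge addition fixpoint, and so is $\max(\mathcal G'_a)$ by Lemma 2.2. Part 2 therefore contains Milch and Koller's Theorem 5.3.

Its hypothesis is strictly weaker. Let one agent's decisions $D_1,D_2$ both observe a chance node $X$, let $D_2$ observe $D_1$, and let the only utility node have parents $D_1,D_2$. Deleting just $X\to D_1$ satisfies our hypothesis. It does not give an edge addition fixpoint, because the path through $X\to D_2$ is active.

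### 5.2 Strict equilibria

Call a profile *strict* if it reaches every possible observation with positive probability, and there plays the unique action of highest value. When each agent has one decision, such a profile is a Nash equilibrium from which every deviation loses.

Say that $\mathcal G$ has *private types* if each agent has exactly one decision $D$, and $D$ has a parentless chance parent $T_D$ with exactly one other child. That child must be a utility node $U_D$ of the same agent, and also a child of $D$.

**Theorem 5.3.** *Suppose $\mathcal G$ has private types and $\mathcal G'\sqsubseteq\mathcal G$. Every strict equilibrium of $\mathcal G$ is a strict equilibrium of $\mathcal G'$, for every parameterization, if and only if $\max(\mathcal G)\sqsubseteq\mathcal G'$.*

*Proof.* Put $\mathcal K=\max(\mathcal G)$. Unique maximizers are unchanged by adding a constant. The argument of Lemma 3.5 therefore shows that a strict equilibrium of $\mathcal G$ is available in $\mathcal K$, and remains strict in every $\mathcal G'$ containing $\mathcal K$.

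For the converse, we construct a strict equilibrium that uses every information edge of $\mathcal K$. Each edge $T_D\to D$ is in $\mathcal K$, because of $T_D\to U_D$. Let $\mathcal K^-$ be $\mathcal K$ without the type nodes.

An active path from another parent of $D$ to $R_{\mathcal K}(D)$ cannot pass through a type node. It is blocked at $T_D$, and a path through another agent's type is blocked at that agent's utility node. Type nodes also activate no colliders. So $\mathcal K^-$ is an edge removal fixpoint, and it trivially has sufficient recall. Section 4 provides parameters $\theta$ for $\mathcal K^-$, before actions are copied, with every $\bar k_V$ invertible.

The probability $k_D(d\mid s)$ in (1) is the probability that $d$ maximizes
$$\langle\alpha_d,b_D(s)\rangle+\beta_d+\varepsilon_d,\tag{6}$$
where the $\varepsilon_d$ are independent standard Gumbel variables (McFadden, 1974). In topological order, replace each law of $\varepsilon$ by a finitely supported approximation, recomputing the beliefs as we go. Perturb the atoms slightly so that (6) has no ties at any $s$. Ties have Gumbel probability zero, so by induction the resulting CPDs converge to the original ones as the approximations converge weakly. For close approximations, all CPDs remain positive and all $\bar k_V$ remain invertible.

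Let $T_D$ be this finite shock vector. Run the utility updates of Section 4.3 with the new CPDs, taking $c_d=\beta_d$ instead of solving (3). No agent has an earlier decision to protect. Finally, add $\varepsilon_d$ to $U_D$ when $D=d$.

The action values are now (6), up to a term independent of $d$, and all observations have positive probability. Maximizing (6) is thus a strict equilibrium of $\mathcal K$, and of $\mathcal G$ by Lemma 3.4. Each rule depends on $T_D$, because its average over $T_D$ is fully mixed. It depends on every other parent in $\mathcal K$, because $\bar k_D$ is invertible. ∎

This equilibrium survives all sufficiently small changes to the CPDs and utilities. In Milch and Koller's Road example, the suitability nodes are private types and stepwise removal deletes nothing. For suitable domains and parameters, that skeleton therefore has a strict equilibrium in which every builder responds to every building to the north.

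## 6 Discussion and Conclusions

Under sufficient recall, the two extreme fixed points of edge removal and edge addition have exact meanings for quantal response equilibria. The least one is the smallest reduction with sufficient recall that introduces no new equilibrium. The greatest one is the smallest reduction that loses none. Each edge between them is used by an equilibrium of some parameterization, but can be deleted by someone who needs only one equilibrium.

The results have three limits. First, necessity uses sufficient recall and large domains, and we do not know whether it holds without them. Second, losslessness concerns strategies and outcome distributions: we do not show that a lost equilibrium is better than all surviving ones. Third, we do not characterize the reductions that preserve all Pareto-optimal Nash payoffs. In the Food-Loving Movie Star example, $\max(\mathcal G)$ has no information edges, so Lemma 3.5 shows that the preferred equilibrium is not a limit of quantal response equilibria. Keeping equilibria of that kind requires a different criterion.
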